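# Temporal Graph Neural Tangent Kernel over Long Horizons: Sharp Arithmetic Growth Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal graph neural tangent kernel Temp-G³NTK of Tieu et al. encodes the age of an event by cosines with frequencies $1,q^{-1},q^{-2},\dots$. Its generalization bound is a supremum over time of $\mathbf y^\top\mathbf K_t^{-1}\mathbf y\cdot\operatorname{tr}\mathbf K_t$, and the kernel matrix $\mathbf K_t$ keeps moving even when no event occurs. We determine how this supremum grows with the horizon $T$, for every depth and every fixed training set of featureless temporal graphs on which it is defined, when the encoding is long enough to cover the horizon. For almost every $q$, the growth is either at most polylogarithmic or $\exp((1+o(1))\sqrt{2r\log q\log T})$, where the integer $r$ is read off from the data. For every algebraic $q$, it is $T^\gamma$ up to logarithms. The exponent is given by a Mahler measure, and it is positive only if the difference of two node histories has a mirror symmetry. For the published ratio $q=5^{1/5}$ and two single-event graphs, $\gamma=1/9$. The proof rests on a sharp theorem on simultaneous inhomogeneous approximation by a growing number of powers of a real number.

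## 1 Introduction

Graph neural tangent kernels describe infinitely wide graph neural networks by explicit formulas [10, 12]. Temp-G³NTK [20] carries this idea to temporal graphs. It aggregates cosine encodings of the ages of a node's events, applies the ReLU tangent kernel, and sums over nodes. Its generalization bound is the worst value over time of a quantity involving the inverse kernel matrix.

However, ages increase while the graph stands still, and cosines without the matching sines do not preserve distances between features. Two histories that are well separated now may be almost indistinguishable later. This raises the following question: *for a fixed training set, how large does the generalization bound become merely through the passage of time?*

We answer it in three steps. **First**, we show that the inverse node kernel is equivalent to the energy of a weighted graph on the node histories, which identifies the collisions that affect the bound. **Second**, for almost every frequency ratio, we determine how close these collisions come, with the sharp constant. About $\sqrt{\log T}$ frequencies must align at once, so approximation theorems in fixed dimension do not apply. **Third**, for every algebraic ratio, we classify the histories that can collide and compute the exact exponent. Compared with typical ratios, algebraic ones are better for most pairs of histories and worse for mirror images.

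## 2 Temporal Graph Modeling

A temporal graph is a finite stream of events, each an edge with a timestamp. As in the graph-level experiments of [20], only the time encoding is used as input. We fix training graphs $G_1,\dots,G_n$ with timestamps in $[0,t_*]$, and a nonzero label vector $\mathbf y\in\mathbb R^n$. The kernel is queried at real times $t\in[t_*,T]$.

The *history* of a node is the empirical probability measure of the timestamps of its events. Let $\nu_1,\dots,\nu_m$ be the distinct histories in the training set. Under average aggregation, let $B_{iu}$ be the number of nodes of $G_i$ with history $\nu_u$. Under sum aggregation, weight each of these nodes by its number of events. We assume that $\mathbf B\in\mathbb R^{n\times m}$ has rank $n$, since otherwise the kernel matrix is singular at all times.

## 3 Preliminaries of Temp-G³NTK

### 3.1 Time Encoding

The encoding of [7, 20] has parameters $\alpha,\beta$ and frequencies $x^j$, where $q=\alpha^{1/\beta}>1$ and $x=1/q$. History $\nu_u$ has the feature vector

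$$\mathbf h_u(t)=\Big(\int\cos\big(x^j(t-\bar t)\big)\,d\nu_u(\bar t)\Big)_{0\le j<d}.$$

We fix $q$ and let the dimension $d=d(T)$ cover the horizon:

$$q^{d-1}\ge T^2,\qquad d\le(\log T)^{O(1)}.\tag{1}$$

Thus the collisions below do not come from a shortage of slow frequencies.

### 3.2 The Kernel and Its Bound

Put $\kappa_0(\rho)=1-\arccos(\rho)/\pi$ and $\kappa_1(\rho)=\rho\kappa_0(\rho)+\sqrt{1-\rho^2}/\pi$. For vectors $\mathbf h,\mathbf h'$ at angle $\varphi$, set $\rho_0=\cos\varphi$ and $\rho_l=\kappa_1(\rho_{l-1})$. Evaluating the Gaussian expectations that define the kernel [5] gives

$$\Theta^{(0)}=\langle\mathbf h,\mathbf h'\rangle,\qquad\Theta^{(l)}=\Theta^{(l-1)}\kappa_0(\rho_{l-1})+\|\mathbf h\|\|\mathbf h'\|\rho_l,$$

up to a normalization that cancels in Eq. 2. We use these values in place of the different closed form printed in Eq. 9 of [20].

Fix a depth $L\ge1$ and let $\mathbf\Theta_t=[\Theta^{(L)}(\mathbf h_u(t),\mathbf h_v(t))]_{u,v}$. By homogeneity, the graph kernel matrix is $\mathbf K_t=\mathbf B\mathbf\Theta_t\mathbf B^\top$. We study the quantity in Theorem 5.3 of [20], with the supremum taken over query times:

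$$\mathcal C(T)=\sup_{t_*\le t\le T}\mathbf y^\top\mathbf K_t^{-1}\mathbf y\cdot\operatorname{tr}\mathbf K_t.\tag{2}$$

We write $\ll,\asymp$ for inequalities up to constants, and $\lesssim,\approx$ for inequalities up to powers of $\log T$, valid for large $T$. Constants may depend on the training set, $q$, $L$ and the exponent in Eq. 1, but not on $t$ or $T$. The distance to the nearest integer is $\|\cdot\|_{\mathbb T}$.

## 4 Proposed Invariants of a Training Set

For a pair $p=\{u,v\}$ of distinct histories, define

$$F_p(w)=\int e^{-iw\bar t}\,d(\nu_u-\nu_v)(\bar t),\qquad\delta_p(t)=\sup_{j\ge0}\big|\operatorname{Re}\big(e^{itx^j}F_p(x^j)\big)\big|.$$

The sign of $F_p$ plays no role. For $j<d$, the real parts are the coordinates of $\mathbf h_u(t)-\mathbf h_v(t)$.

**Order.** The order $r_p\ge1$ is the index of the first moment at which $\nu_u$ and $\nu_v$ differ. It is also the order of vanishing of $F_p$ at $0$.

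**Phase.** The function $-F_p/\overline{F_p}$ extends across the real zeros of $F_p$ to a real-analytic function of modulus one. Write it as $e^{2\pi i\theta_p}$ with $\theta_p$ real-analytic. We may take $\theta_p(0)=0$ for odd $r_p$ and $\theta_p(0)=1/2$ for even $r_p$. Then

$$|\operatorname{Re}(e^{itw}F_p(w))|=|F_p(w)|\,|\sin(tw+\pi\theta_p(w))|.\tag{3}$$

Two pairs are *in phase* if $\theta_p=\theta_{p'}$, or equivalently if $F_p\overline{F_{p'}}$ is real on $\mathbb R$.

**Critical pairs.** Let $[p]$ be the set of pairs in phase with $p$ that have order at least $r_p$. We call $p$ *critical* if the following linear system has no solution $\mathbf a\in\mathbb R^m$:

$$\mathbf B\mathbf a=\mathbf y,\qquad a_u=a_v\quad\text{for all }\{u,v\}\in[p].\tag{4}$$

In words, merging these pairs makes the labels impossible to fit.

**Resonant pairs.** A pair is *odd* if $\nu_u-\nu_v$ changes sign under some reflection $\bar t\mapsto2c-\bar t$, and *even* if it is invariant under one. By Fourier uniqueness, these conditions are equivalent to $\theta_p(w)=-cw/\pi$ and $\theta_p(w)=1/2-cw/\pi$, respectively. For algebraic $q$, let $f\in\mathbb Z[z]$ be the primitive minimal polynomial of $x$. A pair is *resonant* if it is odd, or if it is even and $f(1)$ is even.

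Finally, for $P=a\prod_i(z-z_i)$, the Mahler measure on the circle of radius $R$ is $M_R(P)=|a|\prod_i\max(R,|z_i|)$. For algebraic $q$, define

$$\gamma(r)=\frac{\log R}{\log(M_R(f)/R)},\qquad R=q^r.\tag{5}$$

This is positive because $M_R(f)/R\ge|f(0)|/x>1$. Expanding $1/\gamma(r)$ over the roots of $f$ shows that $\gamma$ is nondecreasing.

## 5 Theoretical Analysis

### 5.1 Kernel Properties

The first result describes the inverse node kernel at every depth. The proof is in Appendix A.

**Theorem 5.1.** *For every $q>1$ and all large $T$, the matrix $\mathbf\Theta_t$ is invertible on $[t_*,T]$. Uniformly in such $t$ and in $\mathbf a\in\mathbb R^m$, we have $\operatorname{tr}\mathbf K_t\approx1$ and*

$$\mathbf a^\top\mathbf\Theta_t^{-1}\mathbf a\approx\mathcal E_t(\mathbf a):=\|\mathbf a\|^2+\sum_{p=\{u,v\}}\frac{(a_u-a_v)^2}{\delta_p(t)}.$$

### 5.2 Growth of the Generalization Bound

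Our main result is the following. The proof is in Appendix B.

**Theorem 5.2.** *Fix a training set as in Section 2 and a depth $L\ge1$, and assume Eq. 1.*

*(a) If no pair is critical, then $\mathcal C(T)\approx1$ for every $q>1$.*

*(b) Otherwise, let $r$ be the largest order of a critical pair. For almost every $q>1$,*

$$\log\mathcal C(T)=(1+o(1))\sqrt{2r\log q\,\log T}.$$

*(c) Let $q>1$ be algebraic. If no critical pair is resonant, then $\mathcal C(T)\approx1$. Otherwise, with $r$ the largest order of a critical resonant pair,*

$$\mathcal C(T)\approx T^{\gamma(r)}.$$

*(d) If there is a critical odd pair of order $r$, then $\log\mathcal C(T)\ge(1-o(1))\sqrt{2r\log q\log T}$ for every $q>1$.*

### 5.3 Recurrence of the Time Encoding

For a real-analytic $\theta:\mathbb R\to\mathbb R$ and integers $r\ge1$, $k\ge0$, put

$$\psi_k(\tau)=\sup_{j\ge k}x^{rj}\,\|\tau x^j+\theta(x^j)\|_{\mathbb T}.$$

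Write $\psi_{p,k}$ when $\theta=\theta_p$ and $r=r_p$. Since $|F_p(w)|\asymp|w|^{r_p}$ near $0$, Eq. 3 gives, for a sufficiently large fixed $k$,

$$\psi_{p,k}(t/\pi)\ll\delta_p(t)\ll\psi_{p,0}(t/\pi).\tag{6}$$

The next two theorems determine how small these functions become.

**Theorem 5.3.** *Fix $\theta,r,k$. For almost every $q>1$, as $\tau,X\to\infty$,*

$$\psi_k(\tau)\ge e^{-(1+o(1))\sqrt{2r\log q\log\tau}},\qquad\min_{X\le\tau\le2X}\psi_0(\tau)\le e^{-(1-o(1))\sqrt{2r\log q\log X}}.$$

**Theorem 5.4.** *Fix $\theta,r,k$ and an algebraic $q>1$. If $\theta(w)=\theta_0+\theta_1w$ with $f(1)\theta_0\in\mathbb Z$, then for large $\tau$ and $X$,*

$$\psi_k(\tau)\gg\tau^{-\gamma(r)},\qquad\min_{X\le\tau\le2X}\psi_0(\tau)\le X^{-\gamma(r)}(\log X)^{O(1)}.$$

*For every other $\theta$, we have $\inf_\tau\psi_k(\tau)>0$.*

In brief, $\psi_0\le q^{-rN}$ confines the $j$-th phase to an arc of length about $q^{r(j-N)}$. Independent phases would meet all these conditions after a time of about $q^{rN^2/2}$. Theorem 5.3 proves that this prediction is correct, although all the frequencies depend on one parameter. For algebraic $q$, a linear recurrence among the phases either forbids alignment or makes it much faster. The full proofs are in Appendices C and D.

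## 6 Examples

### 6.1 Graph-Level Examples

Suppose $\alpha,\beta$ are integers and $f=\alpha z^\beta-1$ is irreducible. Eq. 5 then gives $\gamma(r)=r/((r+1)\beta-r)$. This covers $\alpha=\beta=5$, used in [20], and $\alpha=\beta=10$, used in [7].

In Table 1, the training set consists of two graphs with opposite labels. Each is one edge active at the listed times, and aggregation is by averaging. The only pair is critical.

**Table 1:** Growth of $\mathcal C(T)$, up to powers of $\log T$.

| Timestamps | Order, type | $q=5^{1/5}$ | $q=10^{1/10}$ | Almost every $q$ |
|---|---|---|---|---|
| $\{0\}$ and $\{1\}$ | 1, odd | $T^{1/9}$ | $T^{1/19}$ | $e^{(1+o(1))\sqrt{2\log q\log T}}$ |
| $\{0,2\}$ and $\{1\}$ | 2, even | $T^{2/13}$ | $1$ | $e^{(1+o(1))\sqrt{4\log q\log T}}$ |
| $\{0,3\}$ and $\{1\}$ | 1, neither | $1$ | $1$ | $e^{(1+o(1))\sqrt{2\log q\log T}}$ |

**Time reversal.** Suppose a training set gives different labels to a graph and to its reversal under $\bar t\mapsto t_*-\bar t$. The pairs formed by a history and its distinct reversal are all odd and in phase. Merging them gives the two graphs equal predictions, so a pair of least order among them is critical. For this task, the bound exceeds every power of $\log T$ for every ratio, and it grows polynomially for every algebraic ratio.

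### 6.2 Node-Level Examples

The node predictor in [20] inverts the node kernel. For $m\ge2$, Theorem 5.1 gives $\lambda_{\min}(\mathbf\Theta_t)\approx\min_p\delta_p(t)$. By Eq. 6, Lemma A.1 and Theorems 5.3–5.4, the quantity $\sup_{t_*\le t\le T}\|\mathbf\Theta_t^{-1}\|$ obeys Theorem 5.2(b) and (c) with *every* pair counted as critical.

## 7 Related Work

**Graph Neural Tangent Kernels.** Bounds through $\mathbf y^\top\mathbf K^{-1}\mathbf y$ appear in [2, 10], and the time-dependent quantity is from [20], which does not estimate its growth. Other generalization bounds for temporal models are in [8]. Lower bounds on the smallest eigenvalue in terms of data separation are known [13, 16]. Appendix A uses random hyperplanes, as [16] does, but controls the whole inverse quadratic form, as the labels and the pooling require.

**Time Encodings.** The fixed geometric encoding is due to [7]. Cosine-only and sine-cosine encodings are compared experimentally in [6]. For rotary transformers, [1] uses the algebraic degree of the ratio, together with Baker's theorem, for a fixed number of frequencies. Here the number of relevant frequencies grows with the horizon, and the upper and lower rates match.

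**Diophantine Approximation.** Approximation by a fixed number of powers of a typical number is governed by Sprindžuk's theorem [19], its multiplicative extension [14], and inhomogeneous transference [4]. Estimates for polynomial values that are uniform in the degree are given in [3, 15], but they lose a constant factor in the exponent. We therefore prove the weighted estimate we need by Sprindžuk's method. The passage to simultaneous approximation uses shifted sequences and linear recurrences, in the spirit of Davenport and Schmidt [9]. The inhomogeneous step follows the idea of [4], and the algebraic case adapts Pisot's recurrence argument [17, 18].

## 8 Conclusion

The growth of the Temp-G³NTK generalization bound is determined by the critical pairs of the training set and the arithmetic of the frequency ratio, independently of depth. The effect comes from omitting the sines. If they are appended, all features undergo a common rotation and $\mathbf K_t$ is constant after $t_*$.

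The results are asymptotic, for fixed data and real query times, and they concern the bound rather than the test error. For $q=5^{1/5}$, the function $T^{1/9}$ overtakes $e^{\sqrt{2\log q\log T}}$ only near $\log T=52$, so we draw no conclusion at benchmark scales. For the null set of exceptional transcendental ratios, Theorem 5.2 gives only parts (a) and (d).

## A Proof of the Kernel Properties

### A.1 Preliminaries

**Lemma A.1.** *For every $q>1$ and $t\ge t_*$, we have $\delta_p(t)\gg(1+t)^{-r_p}$.*

*Proof.* For large $t$, choose $j$ with $x<tx^j\le1$. Then $|F_p(x^j)|\gg t^{-r_p}$. The argument of the sine in Eq. 3 is within $O(1/t)$ of $[x,1]+\pi\theta_p(0)$, which is disjoint from $\pi\mathbb Z$.

For bounded $t$, it suffices that the continuous function $\delta_p$ is positive. Cosines with distinct nonnegative frequencies are linearly independent. So $w\mapsto\int\cos(w(t-\bar t))\,d(\nu_u-\nu_v)$ is a nonzero entire function, and it cannot vanish at every $x^j$. ∎

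### A.2 Detailed Proof of Theorem 5.1

**Geometry of the features.** By Eq. 1, each coordinate of $\mathbf h_u$ with $j\ge(d-1)/2$ is at least $\cos1>1/2$. Hence $\|\mathbf h_u\|\asymp\sqrt d$. Also $\|\mathbf h_u-\mathbf h_v\|\ll1$, since $|F_p(x^j)|\ll x^j$. All entries of $\mathbf\Theta_t$ are therefore $\asymp d$. As $\mathbf B$ is nonnegative, $\operatorname{tr}\mathbf K_t\asymp d\approx1$.

For $j\ge d-1$, Lemma A.1 gives $|F_p(x^j)|\ll T^{-2r_p}\ll\delta_p/T$. Thus $\delta_p\le\|\mathbf h_u-\mathbf h_v\|\le\sqrt d\,\delta_p$.

Let $\hat{\mathbf h}_u=\mathbf h_u/\|\mathbf h_u\|$, $\Delta=\|\hat{\mathbf h}_u-\hat{\mathbf h}_v\|$ and $\lambda=\|\mathbf h_u\|/\|\mathbf h_v\|$. Then $\|\mathbf h_u-\lambda\mathbf h_v\|\le\sqrt d\,\Delta$, and the last coordinate gives $|1-\lambda|\ll\sqrt d\,\Delta+\delta_p/T$. Consequently $\delta_p\ll d\Delta+\sqrt d\,\delta_p/T$. The bound $\Delta\lesssim\delta_p$ is immediate, so

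$$\|\hat{\mathbf h}_u-\hat{\mathbf h}_v\|\approx\|\mathbf h_u-\mathbf h_v\|\approx\delta_p.\tag{7}$$

**Lower bound.** Write $\Theta^{(L)}=\|\mathbf h\|\|\mathbf h'\|\,\Phi(\varphi)$. Since $\kappa_1(\rho)\ge\rho$, every $\rho_l$ is at least $\cos\varphi$. Induction on depth gives $0\le\Phi(0)-\Phi(\varphi)\ll\varphi$. By Eq. 7, $\Theta_{uu}+\Theta_{vv}-2\Theta_{uv}\lesssim\delta_p$. Given the invertibility proved below, Cauchy–Schwarz yields

$$(a_u-a_v)^2\lesssim\delta_p\,\mathbf a^\top\mathbf\Theta_t^{-1}\mathbf a.$$

Also $\|\mathbf a\|^2\le\operatorname{tr}\mathbf\Theta_t\cdot\mathbf a^\top\mathbf\Theta_t^{-1}\mathbf a$. Summing gives $\mathcal E_t(\mathbf a)\lesssim\mathbf a^\top\mathbf\Theta_t^{-1}\mathbf a$.

**Upper bound.** Write $\mathbf h_u=s_u(\hat{\mathbf h}_1+\mathbf z_u)$ with $\mathbf z_u\perp\hat{\mathbf h}_1$. For large $T$, we have $s_u\asymp\sqrt d$ and $\|\mathbf z_u\|\le1$. Projection onto the unit ball is a contraction, so $\|\mathbf z_u-\mathbf z_v\|\gtrsim\delta_p$ by Eq. 7.

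The power series of $\kappa_0,\kappa_1$ have nonnegative coefficients, and $\kappa_0(0)=1/2$. The Schur product theorem therefore gives

$$\mathbf\Theta_t\succeq2^{1-L}\big[s_us_v\,\kappa_0(\langle\hat{\mathbf h}_u,\hat{\mathbf h}_v\rangle)\big]_{u,v}.$$

Let $\mathbf g$ be a standard Gaussian vector, let $\xi$ be an independent standard normal variable, and put $\lambda_u=\langle\mathbf g,\mathbf z_u\rangle$. The value of $\kappa_0$ above is $2\Pr(\lambda_u>\xi,\lambda_v>\xi)$. Hence, for all $\mathbf c$,

$$\mathbf c^\top\mathbf\Theta_t\mathbf c\gg\mathbb E\,S(\xi)^2,\qquad S(\xi)=\sum_{u:\lambda_u>\xi}s_uc_u.$$

For some $C=C(m)$, with probability at least $1/2$, we have $|\lambda_u|\le C$ and $|\lambda_u-\lambda_v|\ge\|\mathbf z_u-\mathbf z_v\|/C$ for all $u,v$. On this event, relabel so that the $\lambda_u$ increase. Put $\lambda_0=\lambda_1-1$, $b_0=0$ and $b_u=a_u/s_u$. Summation by parts and Cauchy–Schwarz give

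$$(\mathbf a^\top\mathbf c)^2\le\sum_{u=1}^m\frac{(b_u-b_{u-1})^2}{\lambda_u-\lambda_{u-1}}\cdot\int_{\lambda_0}^{\lambda_m}S(\xi)^2\,d\xi.$$

The sum is $\lesssim\mathcal E_t(\mathbf a)$, because $|b_u-b_v|\lesssim|a_u-a_v|+\|\mathbf a\|\delta_p$. The normal density is bounded below on $[-C-1,C]$. Averaging over the event gives

$$(\mathbf a^\top\mathbf c)^2\lesssim\mathcal E_t(\mathbf a)\,\mathbf c^\top\mathbf\Theta_t\mathbf c.$$

Taking $\mathbf a=\mathbf c$ proves invertibility, and taking $\mathbf c=\mathbf\Theta_t^{-1}\mathbf a$ proves the upper bound. ∎

## B Proof of the Growth Laws

We deduce Theorem 5.2 from Theorems 5.1, 5.3 and 5.4. The minimum-norm formula gives

$$\mathbf y^\top\mathbf K_t^{-1}\mathbf y=\min_{\mathbf B\mathbf a=\mathbf y}\mathbf a^\top\mathbf\Theta_t^{-1}\mathbf a\approx\min_{\mathbf B\mathbf a=\mathbf y}\mathcal E_t(\mathbf a).$$

With an empty maximum read as zero, we claim that

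$$1+\max_{p\text{ critical}}\frac1{\psi_{p,0}(t/\pi)}\ \ll\ \min_{\mathbf B\mathbf a=\mathbf y}\mathcal E_t(\mathbf a)\ \ll\ 1+\max_{p\text{ critical}}\frac1{\delta_p(t)}.\tag{8}$$

For the left inequality, $\mathbf y\ne0$ gives $\|\mathbf a\|\gg1$. Let $p$ be critical. The vectors $(a_u-a_v)_{\{u,v\}\in[p]}$ with $\mathbf B\mathbf a=\mathbf y$ form an affine subspace that misses the origin, so their norms are bounded below. By Eq. 3, every $p'\in[p]$ has $\delta_{p'}(t)\ll\psi_{p,0}(t/\pi)$. This proves the inequality.

For the right inequality, suppose $p,p'$ are not in phase. The nonzero analytic function $\operatorname{Im}(F_p\overline{F_{p'}})$ is nonzero at some $x^j$. No rotation then makes both $F_p(x^j)$ and $F_{p'}(x^j)$ imaginary, so $\delta_p(t)+\delta_{p'}(t)\gg1$. Hence there is $c_0>0$ such that, at any given time, all pairs with $\delta_p(t)<c_0$ are in phase.

If some of these pairs are noncritical, choose a noncritical one $p$ of least order. Then $[p]$ contains all the noncritical ones, and a fixed solution of Eq. 4 makes their terms in $\mathcal E_t$ vanish. Otherwise use any fixed solution of $\mathbf B\mathbf a=\mathbf y$. Only finitely many vectors $\mathbf a$ are used, so Eq. 8 follows.

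Part (a) is now immediate. For the upper bounds in (b) and (c), use Eq. 6 and the lower bounds on $\psi_{p,k}$, with Lemma A.1 covering bounded $t$. For the lower bounds, take $X=T/(2\pi)$ in Theorems 5.3 and 5.4. The hypothesis of Theorem 5.4 holds for $\theta_p$ exactly when $p$ is resonant.

For (d), write $\theta_p(w)=-cw/\pi$ with $c\in[0,t_*]$. Put $R=q^r$, $A=t_*+1$ and $Q=\prod_{j=0}^N\lceil R^{N-j}\rceil=R^{N^2/2+O(N)}$. The pigeonhole principle, applied to $0,A,\dots,QA$, gives $\tau\in[A,QA]$ with $\|\tau x^j\|_{\mathbb T}\le R^{j-N}$ for $0\le j\le N$. At $t=c+\pi\tau$, we get $\psi_{p,0}(t/\pi)\le R^{-N}$. Choose $N$ maximal with $c+\pi QA\le T$ and apply Eq. 8. ∎

## C Recurrence for Algebraic Ratios

### C.1 Preliminaries

Fix $R>1$. For $P=\sum a_jz^j$, put $\|P\|_R=\sum|a_j|R^j$. We use the standard inequalities $M_R(P)\le\|P\|_R\le2^{\deg P}M_R(P)$. A real number $\tau$ is an *$N$-return for $x$* if

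$$|\tau|\ge1,\qquad\|\tau x^j\|_{\mathbb T}\le R^{j-N}\quad(0\le j\le N).$$

Håstad's theorem [11] states that, for a full-rank lattice $\Gamma\subset\mathbb R^D$ and a point $\mathbf u$, some nonzero $\mathbf v$ in the dual lattice satisfies

$$\|\langle\mathbf u,\mathbf v\rangle\|_{\mathbb T}\ge\frac{\|\mathbf v\|\operatorname{dist}(\mathbf u,\Gamma)}{6D^2+1}.$$

**Lemma C.1.** *Let $x\in(0,1)$, $X\ge1$ and $c_0,\dots,c_N\in\mathbb R$, with $N$ large. Suppose each integer polynomial $P=\sum_{j\le N}a_jz^j$ with $\|P\|_R\le N^4R^N$ satisfies either $|P(x)|\ge N^4/X$, or both $P(x)=0$ and $\sum a_jc_j\in\mathbb Z$. Then some $\tau\in[X,2X]$ has $\|\tau x^j+c_j\|_{\mathbb T}\le R^{j-N}$ for $0\le j\le N$.*

*Proof.* Take

$$\Gamma=\Big\{\big(4b_0/X,\ (R^{N-j}(b_0x^j-b_j))_{j=1}^N\big):\mathbf b\in\mathbb Z^{N+1}\Big\},\quad\mathbf u=\big(6+4c_0/X,\ (R^{N-j}(c_0x^j-c_j))_{j=1}^N\big).$$

A lattice point within distance $1$ of $\mathbf u$ gives the solution $\tau=b_0-c_0$.

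The dual vectors are $\mathbf v_P=(XP(x)/4,(-a_jR^{j-N})_{j=1}^N)$ for integer $P$, and

$$\langle\mathbf u,\mathbf v_P\rangle=\tfrac32XP(x)+\sum_{j=0}^Na_jc_j.$$

If $\operatorname{dist}(\mathbf u,\Gamma)>1$, Håstad's theorem gives $P$ with $\|\mathbf v_P\|\ll N^2$ and $\langle\mathbf u,\mathbf v_P\rangle\notin\mathbb Z$. Then $|P(x)|\ll N^2/X$. Using $|a_0|\le|P(x)|+\sum_{j\ge1}|a_j|$, we also get $\|P\|_R\ll N^3R^N$. This contradicts the hypothesis. ∎

### C.2 Detailed Proof of Theorem 5.4

Put $R=q^r$ and $\gamma=\gamma(r)$. Let $f=\sum_{i=0}^gf_iz^i$ have roots $x_1=x,x_2,\dots,x_g$. By Eq. 5,

$$R^{1/\gamma}=|f_g|\prod_{i\ge2}\max(R,|x_i|).$$

**The obstruction.** Let $\Xi(w)=\sum_if_i\theta(x^iw)$. For every $\tau$,

$$\Xi(x^j)=\sum_if_i\big(\tau x^{j+i}+\theta(x^{j+i})\big).$$

If $\inf\psi_k=0$, then $\Xi(x^j)\in\mathbb Z$ for all $j\ge k$. By continuity and analyticity, $\Xi$ is an integer constant. Its Taylor coefficients are $\theta_lf(x^l)$, where $\theta_l$ are those of $\theta$.

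For $l\ge2$ we have $f(x^l)\ne0$. Otherwise $f(z)$ would divide $f(z^l)$, and $f$ would have the infinitely many roots $x^{l^i}$. So $\theta$ is affine and $f(1)\theta_0\in\mathbb Z$. This proves the last assertion, and we assume these two conditions from now on.

**Upper bound.** Apply Lemma C.1 with $c_j=\theta(x^j)$. If $P(x)=0$, then $f$ divides $P$ in $\mathbb Z[z]$, and $\sum a_jc_j=\theta_0P(1)\in\mathbb Z$. Otherwise the resultant gives $|f_g|^N\prod_i|P(x_i)|\ge1$. Since $|P(x_i)|\le N^4\max(R,|x_i|)^N$, we obtain $|P(x)|\ge N^{-4g}R^{-N/\gamma}$. Take $N$ maximal with $N^{4g+4}R^{N/\gamma}\le X$. The lemma gives $\psi_0(\tau)\le R^{-N}\le X^{-\gamma}(\log X)^{O(1)}$.

**Lower bound.** We show that every $N$-return has $|\tau|\gg R^{N/\gamma}$. We may assume $N$ is large. Let $b_j$ be the nearest integer to $\tau x^j$. For $j\le N_1:=N-O(1)$, the integer $\sum_if_ib_{j+i}$ has modulus less than $1$, so it vanishes. The trace form is nondegenerate, so there is $\xi\in\mathbb Q(x)$ with $b_j=\operatorname{Tr}(\xi x^j)$ for $j\le N_1+g$. Since $b_0\ne0$, we have $\xi\ne0$.

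For $j\le N_1$, the element $\xi x^j$ has integer trace against $1,x,\dots,x^{g-1}$. Hence $D\xi x^j$ is an algebraic integer for a fixed positive integer $D$. The fractional ideal $(1,x)$ has norm $1/|f_g|$ by Gauss's lemma, and $D\xi\,(1,x)^{N_1}$ is integral. Therefore the conjugates of $\xi$ satisfy $\prod_i|\xi_i|\gg|f_g|^N$.

On the other hand,

$$\tau x^j-b_j=(\tau-\xi_1)x^j-\sum_{i\ge2}\xi_ix_i^j.$$

Invert the Vandermonde system on $g$ consecutive indices, starting at $0$ and then at $N_1$. This gives $|\xi_1|\ll|\tau|$ and $|\xi_i|\ll\max(R,|x_i|)^{-N}$ for $i\ge2$. Thus $|\tau|\gg R^{N/\gamma}$.

Finally, if $\tau$ is large and $|f(1)|R^k\psi_k(\tau)\le R^{-N}$, then $f(1)x^k(\tau+\theta_1)$ is an $N$-return. So $\psi_k(\tau)\gg\tau^{-\gamma}$. ∎

## D Recurrence for Almost Every Ratio

Fix $R>1$, independent of $x$, and put $\ell=\log R$. It suffices to treat $x\in I=[0,1-4\kappa]$ for each fixed $\kappa\in(0,1/4)$. We discard algebraic $x$. In this appendix $n$ denotes a degree.

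### D.1 Preliminaries

**Density principle.** Let $E_1\subset E_2\subset\cdots\subset I$ be measurable sets whose union has full measure. Let $E_C'$ consist of the points of $E_C$ around which $E_C$ fills at least half of every centered interval of radius at most $1/C$. By Lebesgue's density theorem, $\bigcup_CE_C'$ has full measure. If a family of such intervals, centered in $E_C'$, has pairwise disjoint intersections with $E_C$, then its total length is at most $2$.

**Size of a polynomial.** For a nonzero integer polynomial $P$ of degree $n$, let $\mu(P)=\log M_R(P)\ge n\ell$. Put

$$V(n,\mu)=n\mu-\tfrac12n^2\ell,\qquad V(P)=V(n,\mu(P)).$$

For $\mu\ge n\ell$, we have $n\mu/2\le V(n,\mu)\le\min(n\mu,\mu^2/(2\ell))$. Expanding the definition gives $V(PQ)\ge V(P)+V(Q)$.

Irreducible polynomials are taken nonconstant and primitive, with positive leading coefficient. Given $x\in I$, order the roots $z_i$ of $P$ by distance from $x$, and put $u_i=\max(0,\log(\kappa/|x-z_i|))$. Then

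$$-\log|P(x)|\le\sum_iu_i+O(n).\tag{9}$$

For a positive function $\phi$ on $|z|=R$, let $M_R(\phi)$ be its geometric mean. By Jensen's formula, this agrees with the notation for polynomials.

**Lemma D.1.** *Consider integer polynomials of degree $n\ge2$ with $\mu(P)\le\mu$.*

*(a) If $P$ is irreducible, then $\sum_i(i-1)u_i\le n\mu+O(n\log n)$.*

*(b) These polynomials split into $n^{O(n)}$ classes, each with a positive majorant $\phi\ge|P|$ on $|z|=R$ satisfying $\log M_R(\phi)\le\mu+O(1)$. For $s\ge0$, each class splits into at most $(5e^s)^{n+1}$ cells in which $M_R(P-Q)\le e^{\mu-s+O(1)}$.*

*(c) Let $P\ne Q$ be irreducible and in one class, and let $k\ge1$. If $z_1,\dots,z_k$ are distinct roots of $P$ and $z_1',\dots,z_k'$ are distinct roots of $Q$, all of modulus at most $1-3\kappa$, then*

$$-\sum_{i,j\le k}\log|z_i-z_j'|\le2V(n,\mu)+O(k\mu).$$

*Proof.* (a) Suppose exactly $k$ of the $u_i$ are positive. In the Vandermonde matrix of the roots, replace row $i\le k$ by the divided difference at $z_1,\dots,z_i$. This divides the determinant by $\prod_{j<i\le k}(z_i-z_j)$. The new row consists of complete symmetric polynomials, and its $\ell^1$ norm is at most $\prod_{j\le i}(1-|z_j|)^{-1}\le(3\kappa)^{-i}$. Hadamard's inequality gives

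$$1\le|\operatorname{disc}P|^{1/2}\le n^{n/2}e^{n\mu}\prod_{i\le k}(3\kappa)^{-i}(2\kappa e^{-u_i})^{i-1},$$

which implies (a).

(b) Write $P(Rz)=c\prod_i(a_iz-b_i)$ with $\max(|a_i|,|b_i|)=1$, so that $|c|\le e^\mu$. Round each $(a_i,b_i)$ to a point $(a_i',b_i')$ of an $n^{-2}$-net of this compact set in the $\ell^1$ distance. A class is a list of rounded points. Take

$$\phi(Rz)=e^\mu\prod_i\big(|a_i'z-b_i'|+n^{-2}\big).$$

On the unit circle, $\log|a_i'z-b_i'|$ has mean zero, and $|a_i'z-b_i'|^{-1/2}$ has uniformly bounded mean. Since $\log(1+y)\le\sqrt y$, each factor contributes $O(1/n)$ to $\log M_R(\phi)$. For the cells, cover the unit ball of the norm $\max|P|/\phi$, in real dimension $n+1$, by $(5e^s)^{n+1}$ sets of diameter at most $e^{-s}$.

(c) We first show that complex polynomials $F,G$ of degrees $a,b$, bounded by $\phi$ on the circle, satisfy

$$|\operatorname{Res}(F,G)|\le M_R(\phi)^{a+b}R^{-ab}.\tag{10}$$

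Use the Hilbert norm given by the mean of $|\cdot|^2/\phi^2$. A monic polynomial of degree $j$ has norm at least $R^j/M_R(\phi)$, by Jensen's inequality. By Gram–Schmidt, the monomials of degree less than $a+b$ span volume at least $R^{\binom{a+b}2}M_R(\phi)^{-a-b}$. The vectors $z^iF$ ($i<b$) and $z^jG$ ($j<a$) span $|\operatorname{Res}(F,G)|$ times the volume of the monomials. By Hadamard's inequality, their volume is at most $R^{\binom a2+\binom b2}$. This proves Eq. 10.

Now write $P=P_2\prod_{i\le k}(z-z_i)$, so that $(3\kappa)^k|P_2|\le\phi$. Eq. 10 and $n\ell\le\mu$ give $\log|\operatorname{Res}(P_2,Q)|\le2V(n,\mu)+O(k\mu)$. Also $|Q(z_i)|\le2^ne^\mu\prod_{j\le k}|z_i-z_j'|$. Substitute both bounds into

$$1\le|\operatorname{Res}(P,Q)|=|\operatorname{Res}(P_2,Q)|\prod_{i\le k}|Q(z_i)|.\qquad∎$$

**Lemma D.2.** *For almost every $x\in I$ and every $\varepsilon>0$, there is $C$ such that all nonzero integer polynomials satisfy*

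$$-\log|P(x)|\le(1+\varepsilon)V(P)+C\deg P.$$

*Proof.* Let $\omega(x)$ be the limit superior of $-\log|P(x)|/V(P)$ over irreducible $P$. By factorization and superadditivity of $V$, it suffices to prove $\omega\le1$ almost everywhere.

Sprindžuk's theorem [19] states that, for almost every $x$ and all $n,\varepsilon$, only finitely many integer polynomials of degree at most $n$ and height $H$ have $|P(x)|<H^{-n-\varepsilon}$. So bounded degrees contribute at most $1$ to $\omega$, and we let $n\to\infty$.

Group the polynomials by $n$ and $\mu=\lceil\mu(P)\rceil$. Put $Z=n\mu$ and $V=V(n,\mu)$, so that $Z/2\le V\le Z$ and $V=V(P)+O(n)$. Both $\mu$ and $n\log n$ are $o(Z)$. Any bound $e^{-cZ+o(Z)}$ with $c>0$ is summable over $(n,\mu)$ for large $n$.

*Step 1: a finite bound.* Taking $s=\mu+O(1)$ in Lemma D.1(b) leaves at most one polynomial in each cell. So there are at most $e^{Z+o(Z)}$ polynomials in the group. Each has $u_1>2Z$ on a set of measure at most $2ne^{-2Z}$. By Borel–Cantelli, we may assume $u_1\le2Z$. Lemma D.1(a) and Eq. 9 then give $\omega\le6$ almost everywhere.

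Suppose the essential supremum $\bar\omega$ of $\omega$ exceeds $1$. Put $\epsilon=(\bar\omega-1)/8$, choose an integer $k>1/\epsilon$, and set $\eta=\epsilon/(4k)$. Then $k\ge2$ and $\bar\omega(1-\eta)>1$. So we can choose $\sigma,\zeta>0$ with

$$\sigma<\eta,\qquad\eta+2\zeta<\bar\omega\,\sigma(1-\sigma),\qquad\zeta<2\epsilon.\tag{11}$$

Call $(x,P)$ *bad* if $P$ is irreducible, $u_1\le2Z$ and $-\log|P(x)|\ge(\bar\omega-\zeta)V$. We show that almost every $x$ has no bad $P$ of large degree. This gives $\omega\le\bar\omega-\zeta$ almost everywhere, a contradiction.

Lemma D.1(a) gives $\sum_{i>k}u_i\le Z/k+o(Z)$. Thus a bad pair of large degree satisfies

$$\sum_{i\le k}u_i\ge V+2\epsilon Z,\qquad u_1\ge8\eta Z.\tag{12}$$

Fix $n$, $\mu$, a class, and the integers $v_i=\lfloor u_i\rfloor$ for $i\le k$. Given $n,\mu$, there are $e^{o(Z)}$ choices of these data. For one polynomial, the points $x$ with these data have measure at most $2ne^{-v_1}$.

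*Step 2: bad pairs with $u_1-u_2\le\eta Z$.* Put $v=v_2-\eta Z>0$. Suppose $(x,P)$ and $(y,Q)$ are two such pairs with the fixed data, with $P\ne Q$ and $|x-y|\le\kappa e^{-v}$. Whenever $v_i,v_j>0$, their roots satisfy $|z_i-z_j'|\le e^{-\min(v_i,v_j,v)}$. Lemma D.1(c) gives

$$2V+o(Z)\ge\sum_{i\le k}(2i-1)\min(v_i,v)\ge2\sum_{i\le k}\min(v_i,v)\ge2V+3\epsilon Z-2k.$$

The middle inequality holds because the first two minima are equal. The last uses Eq. 12 and $u_i-\min(v_i,v)\le2\eta Z+1$. This chain is impossible for large $n$.

So each interval of length $\kappa e^{-v}$ contains such points for at most one polynomial. Their total measure is $\ll ne^{v-v_1}\le ne^{-\eta Z}$. Summing over the data, Borel–Cantelli applies.

*Step 3: bad pairs with $u_1-u_2>\eta Z$.* Let $E_C$ be the set of $y\in I$ with $-\log|Q(y)|\le(\bar\omega+\zeta)V(Q)+C\deg Q$ for all nonzero integer $Q$. These sets exhaust $I$ up to a null set. By the density principle, it suffices to consider $x\in E_C'$ for fixed $C$.

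Fix also a cell with $s=\sigma\mu$. For each $P$ in it that has such a bad point with the fixed data, choose one, $x_P$. Let $J_P$ be the interval around $x_P$ of radius $\kappa e^{-v_1-1+\eta Z}$. This radius tends to $0$ by Eq. 12. It is at most $e^{\eta Z}|x_P-z_1|$, and at most $|x_P-z_i|$ for $i\ge2$. Hence $|P(y)|\le2^ne^{\eta Z}|P(x_P)|$ on $J_P$.

Suppose $y\in E_C\cap J_P\cap J_Q$ with $P\ne Q$. The difference $D=P-Q$ has degree $(1-\lambda)n$ for some $\lambda\in[0,1]$, and $\mu(D)\le(1-\sigma)\mu+O(1)$. Using $n\ell\le\mu$,

$$V-V(D)\ge\big(\sigma(1-\lambda)+\lambda^2/2\big)Z-O(n)\ge\sigma(1-\sigma)Z-O(n).$$

Therefore

$$(\bar\omega-\zeta)V-\eta Z-o(Z)\le-\log|D(y)|\le(\bar\omega+\zeta)\big(V-\sigma(1-\sigma)Z\big)+o(Z),$$

contradicting Eq. 11. So the sets $E_C\cap J_P$ are disjoint, and $\sum|J_P|\le2$.

The bad points of $P$ have measure $\ll ne^{-\eta Z}|J_P|$. There are $e^{\sigma Z+o(Z)}$ choices of data and cell, so the total measure for given $n,\mu$ is at most $e^{-(\eta-\sigma)Z+o(Z)}$. Borel–Cantelli completes the proof. ∎

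### D.2 Detailed Proof of Theorem 5.3

**Lemma D.3.** *For almost every $x\in I$, every $N$-return has $|\tau|\ge R^{(1-o(1))N^2/2}$ as $N\to\infty$.*

*Proof.* Let $x$ satisfy Lemma D.2. Suppose that, for some $\delta\in(0,1/2]$, there are $N$-returns with $|\tau|\le R^{(1-\delta)N^2/2}$ for infinitely many $N$. Then $|\tau|\to\infty$, since a limit point would be a nonzero integer whose product with $x$ is an integer. An $N$-return is also a return at every smaller level. Lowering $N$, we may assume

$$\log_R|\tau|=(1-\delta+o(1))N^2/2.$$

Let $b_j$ be the nearest integer to $\tau x^j$, and let $\Lambda$ be the linear functional with $\Lambda(z^j)=b_j$. For $\deg P\le N$,

$$|\Lambda(P)-\tau P(x)|\le R^{-N}\|P\|_R.\tag{13}$$

Put $J=\lfloor\delta N/10\rfloor$, $n=N-2J$ and $U=(n-J)^2/2+J^2/4$. Let $\mathcal S$ be the set of integer polynomials of degree at most $n$ with $\|P\|_R\le(n+1)R^n$ and $|P(x)|\le R^{-U}$.

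At least $R^{n^2/2}$ integer polynomials of degree at most $n$ have $0\le a_j\le R^{n-j}$, and their values at $x$ lie in $[0,(n+1)R^n]$. Pigeonholing the values and subtracting gives

$$|\mathcal S|\ge R^{n^2/2-U-O(N)}=R^{J(n-J)+J^2/4-O(N)}.$$

Since $U\ge(1-0.6\delta)N^2/2$, we have $|\tau|R^{-U}\to0$. By Eq. 13 and integrality,

$$\Lambda(z^iP)=0\qquad(P\in\mathcal S,\ 0\le i<J).\tag{14}$$

*Case 1: these $J$ linear conditions on polynomials of degree at most $n$ are independent.* Then $\mathcal S$ lies in a space of dimension $n+1-J$. It is covered by $(5R^J)^{n+1-J}=R^{J(n-J)+O(N)}$ sets of $\|\cdot\|_R$-diameter at most $(n+1)R^{n-J}$. Two distinct elements share a set, and their difference $D$ satisfies

$$V(D)\le\ell(n-J)^2/2+o(N^2),\qquad-\log|D(x)|\ge\ell U-1.$$

Since $J\asymp N$, this contradicts Lemma D.2.

*Case 2: the conditions are dependent.* Then some nonzero $F\in\mathbb Q[z]$ of degree $g<J$ has $\Lambda(z^jF)=0$ for $0\le j\le n$. Let $\tilde\Lambda$ be the functional that vanishes on the ideal $(F)$ and equals $\Lambda$ in degrees less than $g$. By division with remainder, $\tilde\Lambda=\Lambda$ in all degrees up to $n+g$.

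Take a nonzero $P\in\mathcal S$. By Eq. 14 and reduction modulo $F$, the functional $\tilde\Lambda$ vanishes on the ideal $(F,P)$. So $\Lambda(G)=0$, where $G$ is the primitive integer greatest common divisor of $F$ and $P$. We have $\deg G<J$ and $M_R(G)\le M_R(P)\le R^N$. Eq. 13 gives $|G(x)|\le2^J/|\tau|$, and hence

$$-\log|G(x)|\ge(1-\delta-o(1))\ell N^2/2,\qquad V(G)\le JN\ell\le\delta\ell N^2/10.$$

This again contradicts Lemma D.2. ∎

**Lemma D.4.** *Let $c_j(x)=\theta(x^{j+k})$. There is $C_0$ such that, for almost every $x\in I$, every $\delta\in(0,1)$ and all large $N$, no $\tau\in[C_0,R^{(1-\delta)N^2/2}]$ satisfies*

$$\|\tau x^j+c_j(x)\|_{\mathbb T}\le R^{j-N}\qquad(0\le j\le N).$$

*Proof.* It suffices to fix a rational $\delta$. The functions $x^j$ and $\chi_j(x)=c_j(x)-x^jc_0(x)$ have a common Lipschitz constant $C_1$ on $I$.

Given a solution $\tau$ at $x$, let $b$ be the nearest integer to $\tau+c_0(x)$. Choose $C_0$ so that $b\ge2C_1+1$. Then $\|bx^j+\chi_j(x)\|_{\mathbb T}\le2R^{j-N}$. Let $b'$ be the nearest integer to $bx+\chi_1(x)$. The set $S(b,b')$ of points giving these two integers has diameter $\ll R^{-N}/b$.

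Put $N'=\lceil(1-\delta/4)N\rceil$. Let $E_C$ be the set of points that, for every $M\ge C$, have no $M$-return of modulus below $R^{(1-\delta/4)M^2/2}$. By Lemma D.3, the density principle applies to these sets. Fix $C$. For each nonempty $S(b,b')\cap E_C'$, center an interval of radius $cR^{-N'}/b$ at one of its points. If $c$ is a small constant and $N$ is large, every $y\in I$ in that interval satisfies

$$\|by^j+\chi_j(y)\|_{\mathbb T}\le\tfrac12R^{j-N'}\quad(j\le N'),\qquad|by+\chi_1(y)-b'|<\tfrac12.$$

Suppose $y\in E_C$ lies in the intervals of two different pairs $(b,b')$ and $(\bar b,\bar b')$. The second inequality forces $b\ne\bar b$. By the first, $b-\bar b$ is an $N'$-return for $y$, of modulus at most $2R^{(1-\delta)N^2/2}$. Since $(1-\delta/4)^3>1-\delta$, this contradicts $y\in E_C$.

So the intervals have total length at most $2$. The points of $E_C'$ with a solution at level $N$ therefore have measure $\ll R^{N'-N}\ll R^{-\delta N/4}$, and Borel–Cantelli applies. ∎

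*Proof of Theorem 5.3.* Choose $x$ for which Lemmas D.2 and D.4 hold for every rational $R>1$.

For the lower bound, take a rational $R\ge q^r$. Given a large $\tau$, let $N$ be minimal with $\tau\le R^{(1-\delta)N^2/2}$. If $\psi_k(\tau)\le x^{rk}R^{-N}$, then $\tau x^k$ solves the system excluded by Lemma D.4. Hence

$$-\log\psi_k(\tau)\le\sqrt{2\log R\,\log\tau/(1-\delta)}+O(1).$$

Let $\delta\downarrow0$ and $R\downarrow q^r$.

For the upper bound, take a rational $R\in(1,q^r]$, and let $N$ be maximal with $R^{(1+\delta)N^2/2}\le X$. A nonzero integer polynomial with $\|P\|_R\le N^4R^N$ has $V(P)\le(1+o(1))\ell N^2/2$. By Lemma D.2, $|P(x)|\ge N^4/X$ for large $X$. Lemma C.1, with $c_j=\theta(x^j)$, gives $\tau\in[X,2X]$ with $\psi_0(\tau)\le R^{-N}$. Letting $\delta\downarrow0$ and $R\uparrow q^r$ completes the proof. ∎
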